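# On the asymptotic distribution of smoothed BIC model averaging beyond selection consistency

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Smoothed AIC (S-AIC) and smoothed BIC (S-BIC) weights can be attached to any list of likelihood models. Wang, Zhang, Wan and Zou (2019) found the limit laws of the resulting estimators when the number $q$ of parameters is fixed. We let $q$ grow with the sample size $n$ and average over all subsets. The S-BIC weight of the true model tends to zero once $q\gg(n/\log n)^{1/2}$. We prove that the S-BIC estimator nevertheless keeps the normal limit of the true-model estimator for all $q=o\{n/(\log n)^{3/2}\}$, and that this range cannot be enlarged. In the wider range $q=o(n/\log n)$ the distribution is asymptotically normal with an explicit shift. This also determines the asymptotic coverage of the interval of Buckland et al. (1997). The S-AIC law is extended to $q^4\log n=o(n)$. The conditions are verified for linear, logistic and Poisson regression with correlated covariates.

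## 1 Introduction

Model averaging combines the estimates from several candidate models instead of committing to one of them. The AIC and BIC weights of Buckland et al. (1997) are popular because they need only the maximized likelihoods. These weights depend on the data, so the distribution of the average requires its own theory.

Hjort and Claeskens (2003) developed such a theory under local misspecification. Zhang and Liu (2019) treated Mallows and jackknife weights under fixed parameters. The closest work to ours is Wang et al. (2019), which covers general likelihoods with fixed parameters and fixed dimension. Their Theorems 1 and 2 show that the S-AIC estimator converges to a nonlinear function of a normal vector. They also show that the S-BIC estimator has the *oracle* limit, namely that of the maximum likelihood estimator in the true model.

Oracle limits are also known for Bayesian averages; see Jiang and Li (2019) and, in growing dimension, Castillo et al. (2015) and Li and Lu (2026). The usual route is to prove that the true model receives all the weight. For BIC, and for comparable priors, this route ends near $q=\sqrt n$ (Chen and Chen, 2008; Johnson and Rossell, 2012; see also Rossell, 2022). Beyond that point the weight is spread over a large number of overfitted models. Product approximations to such diffuse distributions were studied by Mukherjee and Sen (2022) and Lee et al. (2025) in Bayesian linear regression. They concern non-contracting posteriors and do not give oracle limits.

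We show that the S-BIC limit of Wang et al. (2019) holds up to almost the square of the dimension at which the weights cease to be consistent. Let $p$ be the number of irrelevant parameters.

| Range of $p$ | Weight of the true model | S-BIC estimator |
|---|---|---|
| $p\ll(n/\log n)^{1/2}$ | tends to 1 | oracle limit |
| $(n/\log n)^{1/2}\ll p\ll n/(\log n)^{3/2}$ | tends to 0 | oracle limit |
| $n/(\log n)^{3/2}\lesssim p\ll n/\log n$ | tends to 0 | oracle limit plus an explicit shift |

To our knowledge the distributional statements in the last two rows are new. The information matrix need only have eigenvalues bounded away from zero and infinity. No sparsity or decay of correlations is assumed.

The proof bounds the weight of the models containing a given set of irrelevant parameters, and then compares the weights with a product measure. It borrows the cluster-removal idea of the Peierls argument in statistical mechanics, a discrete form of Riesz's rising sun lemma, and Lindeberg's replacement method.

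Section 2 defines the estimators and Section 3 gives their asymptotic distributions. Section 4 treats confidence intervals, Section 5 gives regression examples, and Section 6 concludes. The proofs are in Appendix A.

## 2 Model average estimators

Let $y_1,\dots,y_n$ be i.i.d. with density $f(y,\theta_0)$, where $\theta_0\in\Theta\subseteq\mathbb R^q$. Covariates are regarded as part of $y$, and $f,\theta_0,q$ may depend on $n$. The first $q_1$ coordinates belong to every model, and the others are auxiliary. A candidate model is any set $m\subseteq\{1,\dots,q\}$ containing $\{1,\dots,q_1\}$. All $2^{q-q_1}$ candidates are used.

Let $l_n$ be the log-likelihood, and let $\hat\theta_m$ maximize it over the points of $\Theta$ supported on $m$. For a real target $\mu_0=\mu(\theta_0)$ put $\hat\mu_m=\mu(\hat\theta_m)$. The normalized weights and the estimators are
$$\hat w_{{\rm BIC},m}\propto n^{-|m|/2}e^{l_n(\hat\theta_m)},\qquad \hat w_{{\rm AIC},m}\propto e^{-|m|}e^{l_n(\hat\theta_m)},$$
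$$\hat\mu_{\rm BIC}=\sum_m\hat w_{{\rm BIC},m}\hat\mu_m,\qquad \hat\mu_{\rm AIC}=\sum_m\hat w_{{\rm AIC},m}\hat\mu_m .$$

The true model $A$ is the smallest candidate containing the support of $\theta_0$, and $p=q-|A|$. The overfitted models form $\mathcal O=\{m:m\supseteq A\}$. The remaining, underfitted, models form $\mathcal U$.

## 3 Inference based on AIC or BIC weights in growing dimension

Limits are taken as $n\to\infty$, and $c,C$ are positive constants not depending on $n$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. For an index set $T$, the subvector $x_T$ is padded with zeros when convenient. Put
$$L=(\log n)^{1/2},\qquad\lambda=n^{-1/2},\qquad\rho_m=L(|m|/n)^{1/2}.$$

Let $\Psi$ and $\dot\Psi$ be the gradient and Hessian of $\log f(y,\theta)$ at $\theta_0$. For $a\in A$, let $J_a$ be the expected derivative of this Hessian in $\theta_a$ at $\theta_0$. Write $\xi=n^{-1/2}\dot l_n(\theta_0)$ and $H_n(\theta)=n^{-1}\ddot l_n(\theta)$. For $m\in\mathcal O$, let $\mathcal B_m(K)$ be the set of $\theta$ supported on $m$ with $\|\theta-\theta_0\|\le K\rho_m$.

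**Condition 1.**

(a) $q=o(n/\log n)$, $1\le|A|\le C$ and $\|\theta_0\|\le C$. The nonzero auxiliary coordinates of $\theta_0$ are at least $c$ in modulus.

(b) $\Theta$ contains a ball of radius $c$ about $\theta_0$, on which $\log f$ is three times continuously differentiable. All $\hat\theta_m$ exist with probability tending to one.

(c) $E\Psi=0$, the matrix $F=E\Psi\Psi^\top=-E\dot\Psi$ has eigenvalues in $[c,C]$, and $\|J_a\|\le C$.

**Condition 2.** For all unit vectors $v,v'$ and every $r$, we have $E|v^\top\Psi|^r+E|v^\top\dot\Psi v'|^r\le C_r$. There are an integer $C_0\ge1$ and sets $E_n$ with $P(y\notin E_n)=o(1/n)$ such that $E[\exp(|v^\top\Psi|/L^{C_0})1_{E_n}]\le C$ for all unit $v$.

**Condition 3.** For each $K$ there is $C_K$ such that, with probability tending to one, the following hold for all $m\in\mathcal O$, all $\theta\in\mathcal B_m(K)$ and all unit $v$ supported on $m$.

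(a) $v^\top\{H_n(\theta)+F\}v\le C_K\rho_m$.

(b) If $|m|\le\sqrt n/L$, then $|v^\top\{H_n(\theta)+F\}v|+\max_{a\in A}|v^\top\{\partial_aH_n(\theta)-J_a\}v|\le C_K\rho_m$.

**Condition 4.** For some $K$, with probability tending to one, $l_n(\theta)-l_n(\theta_0)\le-c\sqrt n\|\theta-\theta_0\|$ for all $m\in\mathcal O$ and all $\theta\in\Theta\setminus\mathcal B_m(K)$ supported on $m$.

**Condition 5.** The value $\mu_0$, the gradient $\dot\mu$ and the Hessian $\ddot\mu$ at $\theta_0$ have norm at most $C$. The Hessian is $C$-Lipschitz on the ball of Condition 1. With probability tending to one, $|\hat\mu_m|\le C(1+\|\hat\theta_m\|)^C$ for all $m$.

**Remark 1.** Condition 3 says that observed and expected derivatives agree at the usual rate. Condition 4 excludes remote maxima. It follows from Conditions 1–3 when $l_n$ is concave on a convex $\Theta$ (see A.7). We assume more moments and smoothness than Wang et al. (2019) need for fixed $q$. Section 5 verifies the conditions from assumptions on the covariates.

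We first describe the weights.

**Lemma 1.** *Assume Conditions 1–4.*

*(a) For each $r\ge0$, with probability tending to one, $\sum_{m\in\mathcal U}\hat w_{{\rm BIC},m}(1+\|\hat\theta_m\|)^r\le e^{-c\sqrt n}$. The same holds for the AIC weights if $q=o(\sqrt n)$.*

*(b) $\hat w_{{\rm BIC},A}\to_p1$ if $p\lambda L\to0$, and $\hat w_{{\rm BIC},A}\to_p0$ if $p\lambda L\to\infty$.*

*Proof.* See A.2.

For $j\notin A$, let $h_j$ be the vector supported on $A\cup\{j\}$, with positive $j$th entry, such that $(Fh_j)_A=0$ and $h_j^\top Fh_j=1$. Then $z_j=h_j^\top\xi$ is the standardized efficient score for adding $j$ to the true model. For $m\in\mathcal O$ there is a unique decomposition
$$\sqrt n(\hat\theta_m-\theta_0)=a^{(m)}+\sum_{j\notin A}u_j^{(m)}h_j,$$
with $a^{(m)}$ supported on $A$ and $u^{(m)}\in\mathbb R^p$ supported on $m\setminus A$. Write $\langle X_m\rangle=\sum_{m\in\mathcal O}\hat w_{{\rm BIC},m}X_m$ and
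$$\tau_n=\frac13\sqrt{\frac2\pi}\,\frac{(\log n)^{3/2}}n .$$

The next lemma is the main technical step. It shows that the spurious coefficients vanish from linear forms but accumulate in quadratic forms.

**Lemma 2.** *Assume Conditions 1–4. Let $b\in\mathbb R^p$ and the symmetric matrix $U$ be deterministic with norm at most $C$. Let $\zeta=n^{-1/2}\sum_ig(y_i)\in\mathbb R^p$, where $Eg=0$ and $E|v^\top g|^r\le C_r$ for all $r$ and unit $v$. Then*

*(a) $\big\langle|b^\top u^{(m)}|+\|b_{m\setminus A}\|\big\rangle\to_p0$;*

*(b) $\big\langle|n^{-1/2}\zeta^\top u^{(m)}-\tau_n\sum_j{\rm Cov}(\zeta_j,z_j)|\big\rangle\to_p0$;*

*(c) $\big\langle|n^{-1/2}u^{(m)\top}Uu^{(m)}-\tau_n{\rm tr}\,U|\big\rangle\to_p0$.*

*Proof.* See A.3.

Let $d=F_{AA}^{-1}\dot\mu_A$, padded with zeros, and let $\sigma_n^2=d^\top Fd$ be the oracle variance. Define
$$\kappa_j=E\{(d^\top\dot\Psi h_j)(h_j^\top\Psi)\}+\tfrac12h_j^\top\Big(\ddot\mu+\sum_{a\in A}d_aJ_a\Big)h_j,\qquad B_n=\tau_n\sum_{j\notin A}\kappa_j .$$
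The $\kappa_j$ are uniformly bounded. They have the form of the second-order bias terms of Cox and Snell (1968).

**Theorem 1.** *Under Conditions 1–5,*
$$\sum_m\hat w_{{\rm BIC},m}\,\big|\sqrt n(\hat\mu_m-\mu_0)-d^\top\xi-B_n\big|\to_p0.\tag{1}$$
*Consequently, if $\sigma_n\ge c$, then*
$$\frac{\sqrt n(\hat\mu_{\rm BIC}-\mu_0)-B_n}{\sigma_n}\to_dN(0,1).$$
*In this case the oracle limit $\sqrt n(\hat\mu_{\rm BIC}-\mu_0)/\sigma_n\to_dN(0,1)$ holds if and only if $B_n\to0$. In particular, it holds whenever $q=o\{n/(\log n)^{3/2}\}$.*

*Proof.* See A.4.

**Remark 2.** Section 5 gives examples in which all $\kappa_j$ equal the same nonzero constant. The range $q=o\{n/(\log n)^{3/2}\}$ is therefore sharp. Taking $\mu=\theta_j$ gives the coordinatewise result. For $j\in A$ it also covers the scaled S-BIC estimator in Theorem 1 of Wang et al. (2019), because every model omitting $j$ is underfitted. For $j\notin A$, (1) shows that the unscaled estimator is $o_p(n^{-1/2})$.

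The S-AIC law extends by a simpler argument, in a smaller range. For $x\in\mathbb R^q$ let
$$G_m(x)=\exp\{\tfrac12x_m^\top F_{mm}^{-1}x_m-|m|\},\qquad\Gamma_n(x)=\frac{\sum_{m\in\mathcal O}G_m(x)\,\dot\mu_m^\top F_{mm}^{-1}x_m}{\sum_{m\in\mathcal O}G_m(x)}.$$

**Theorem 2.** *Assume Conditions 1–5 and $q^4\log n=o(n)$, and let $\xi^*\sim N(0,F)$. The Prokhorov distance between the laws of $\sqrt n(\hat\mu_{\rm AIC}-\mu_0)$ and $\Gamma_n(\xi^*)$ tends to zero.*

*Proof.* See A.5.

For a fixed model, Theorems 1 and 2 give the two limits in Theorem 2 of Wang et al. (2019).

## 4 Confidence intervals based on model averaging

The standard error of Buckland et al. (1997) is
$$\widehat{\rm se}=\sum_m\hat w_{{\rm BIC},m}\{\hat s_m^2+(\hat\mu_m-\hat\mu_{\rm BIC})^2\}^{1/2},$$
where $\hat s_m^2=\dot\mu(\hat\theta_m)_m^\top\{-\ddot l_n(\hat\theta_m)_{mm}\}^{-1}\dot\mu(\hat\theta_m)_m$. To cover degenerate fits, we set $\hat s_m^2=n$ if this expression is undefined or outside $[0,n]$. Computing $\widehat{\rm se}$ does not require knowledge of $A$. Wang et al. (2019) justified the resulting interval for fixed $q$.

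**Theorem 3.** *Assume Conditions 1–5 and $\sigma_n\ge c$. Then $\sqrt n\,\widehat{\rm se}/\sigma_n\to_p1$, and for each $t>0$,*
$$P\big(|\hat\mu_{\rm BIC}-\mu_0|\le t\,\widehat{\rm se}\big)=\Phi(t-B_n/\sigma_n)-\Phi(-t-B_n/\sigma_n)+o(1),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* See A.6.

Thus the interval has the oracle length asymptotically. Its coverage tends to the nominal level exactly when $B_n\to0$, and tends to zero when $|B_n|\to\infty$.

## 5 Regression examples

Let $y=(Y,x)$. Suppose that $E(v^\top x)^2\ge c$ and $E\exp\{(v^\top x)^2/C\}\le2$ for all unit $v$.

**Proposition 1.** *Under Condition 1(a), Conditions 1–4 hold in the following models.*

*(i) Linear regression $Y=x^\top\beta+\sigma\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $x$ and true $\sigma\in[c,C]$. The parameter is $\theta=(1/\sigma,\beta^\top/\sigma)^\top$, and $\sigma$ is estimated in every model.*

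*(ii) Logistic and Poisson regression with canonical link, $\Theta=\mathbb R^q$ and $\|x\|_\infty\le C$.*

*Proof.* See A.7.

### 5.1 Linear regression

Put $X=(Y,-x^\top)^\top$ and let $e_1$ be the first unit vector. Then $\Psi=\sigma e_1-\varepsilon X$ and $\dot\Psi=-XX^\top-\sigma^2e_1e_1^\top$. The vector $h_j$ has first entry zero, and $-h_j^\top X$ is the standardized population residual of the added regressor on the true ones. Hence $\kappa_j=\sigma d_1+h_j^\top\ddot\mu h_j/2$. Here $d_1$ is the asymptotic covariance of the oracle estimators of $1/\sigma$ and $\mu$.

Both targets below have $h_j^\top\ddot\mu h_j=0$. They satisfy Condition 5 because $\hat\sigma_m^2\le n^{-1}\sum_iY_i^2$.

For $\mu=x_0^\top\beta$ with $\|x_0\|\le C$, we have $d_1=0$. Thus $B_n=0$ throughout the range $q=o(n/\log n)$.

For $\mu=\sigma^2$, we have $d_1=-\sigma$, $\kappa_j=-\sigma^2$ and $\sigma_n^2=2\sigma^4$. Thus $B_n/\sigma_n=-p(\log n)^{3/2}/(3\sqrt\pi\,n)$.

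### 5.2 Poisson regression

Let $x$ consist of an intercept, which is in every model, and $p$ independent symmetric signs. Let $\theta_0=0$ and let $\mu$ be the intercept. Then $F=I$, $\sigma_n=1$ and $\kappa_j=-1/2$. If $p(\log n)^{3/2}/n\to t\in[0,\infty)$, Theorem 1 gives
$$\sqrt n(\hat\mu_{\rm BIC}-\mu_0)\to_dN\Big(-\frac t{3\sqrt{2\pi}},\,1\Big).$$
The threshold is therefore sharp even for a single regression coefficient with independent covariates.

## 6 Concluding remarks

The S-BIC weights lose consistency at dimension $(n/\log n)^{1/2}$. The oracle distribution of the estimator, and the validity of the usual interval, last until dimension $n/(\log n)^{3/2}$. At that order they can fail through a deterministic shift, while the limiting variance is unchanged.

As in Wang et al. (2019), the nonzero auxiliary parameters stay away from zero. No uniformity over local alternatives is asserted; see Pötscher (2006) for the obstruction. We do not claim that the S-AIC range is sharp. Growing true models and dimensions of order $n/\log n$ or larger are not treated.

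## Appendix A Proofs of lemmas and theorems

### A.1 Preliminaries

**Coordinates.** When treating overfitted models, we replace the $j$th unit vector by $h_j$ for each $j\notin A$. By Condition 1(c), this change of basis and its inverse have bounded norm. It preserves every model in $\mathcal O$, and it preserves the conditions up to constants. We may therefore assume that
$$F={\rm diag}(F_{AA},R),\qquad\xi=(\xi_A,z),\qquad R_{jj}=1,\qquad c_0I\preceq R\preceq CI$$
for a constant $c_0\in(0,1)$. Let $\ell(v)=l_n(\theta_0+v/\sqrt n)-l_n(\theta_0)$. For $S\subseteq A^c$ and $m=A\cup S$, write
$$\hat v=(a,u)=\sqrt n(\hat\theta_m-\theta_0),\qquad\Lambda_S=\ell(\hat v),\qquad Q_S=\tfrac12z_S^\top R_{SS}^{-1}z_S .$$

**A random model.** Given the data, draw $S$ with probability $w(S)\propto\lambda^{|S|}e^{\Lambda_S}$. Note that $w(S)\ge\hat w_{{\rm BIC},A\cup S}$. The symbols $\mathbb P,\mathbb E$ refer to the joint law of the data and $S$.

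Call an event $\mathcal A$ *negligible* if $n^Dw(\mathcal A)\to_p0$ for every $D$. This holds if $\mathcal A$ depends only on the data and has probability tending to zero. It also holds if $\mathbb P(\mathcal A)=O(n^{-D})$ for every $D$. Adapting a notation from random matrix theory, we write $X\prec Y$ if $\{|X|>n^\delta Y\}$ is negligible for every $\delta>0$.

**Exponential moments.** Let $\mathcal E_0$ be the event that all $y_i\in E_n$. We have $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ and $1+x+x^2/2\ge0$. Condition 2 and the Cauchy–Schwarz inequality therefore give
$$E[e^{v^\top\xi}1_{\mathcal E_0}]\le\exp\{\tfrac12v^\top Fv+C\|v\|^3/\sqrt n\}\quad\text{for }\|v\|\le\sqrt n/(2L^{C_0}).\tag{2}$$
Taking $v$ to be $\pm L$ times a coordinate vector shows that $\|\xi\|_\infty\le CL$ with probability tending to one. Let $\mathcal E$ be the intersection of this event, $\mathcal E_0$, and the events in the conditions for a sufficiently large fixed $K$. Then $P(\mathcal E)\to1$, and $Q_T\le C|T|L^2$ on $\mathcal E$.

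Put $D_0=2C_0+6$. We claim that
$$E[e^{Q_T}1_{\mathcal E}]\le(CL)^t\qquad\text{for }1\le t=|T|\le n/L^{D_0}.\tag{3}$$
On $\mathcal E$, the centered ball in $\mathbb R^t$ of radius $CL\sqrt t$ contains the ball of radius $\sqrt{2t}$ about $R_{TT}^{-1/2}z_T$. Hence
$$\tfrac12(2\pi)^{t/2}e^{Q_T}\le\int_{\|x\|\le CL\sqrt t}\exp\{x^\top R_{TT}^{-1/2}z_T-\|x\|^2/2\}\,dx .$$
By (2), the integrand times $1_{\mathcal E}$ has expectation at most $e^{Ct}$. The ball has volume at most $(CL)^t$, which proves (3).

**Local expansions.** On $\mathcal E$, Condition 4 puts $\hat\theta_m$ in $\mathcal B_m(K)$ for every $m\in\mathcal O$. Thus $\nabla\ell(\hat v)$ vanishes on $m$. By Condition 3, on this ball,
$$\ell(v)-\xi^\top v+\tfrac12v^\top Fv\le C\rho_m\|v\|^2\le CL^3|m|^{3/2}/\sqrt n.\tag{4}$$
The same bound holds in absolute value if $|m|\le\sqrt n/L$. Maximizing over the ball gives, for $S\ne\emptyset$,
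$$\Lambda_S-\Lambda_\emptyset-Q_S\le CL^3|S|^{3/2}/\sqrt n,\tag{5}$$
again in absolute value if $|m|\le\sqrt n/L$.

**Model size.** By (3) and (5), for $1\le s\le n/L^{D_0}$,
$$E\Big[1_{\mathcal E}\sum_{|S|=s}\frac{w(S)}{w(\emptyset)}\Big]\le\binom ps(C\lambda L)^s\le\Big(\frac{Cp\lambda L}s\Big)^s.\tag{6}$$
For $s=|S|>n/L^{D_0}$, use Hölder's inequality and $E|z_j|^{2D_0}\le C$. Uniformly in $S$,
$$\|z_S\|^2\le s\Big(s^{-1}\sum_j|z_j|^{2D_0}\Big)^{1/D_0}=s\,O_p(L).$$
Since $qL^2=o(n)$, (5) gives $w(S)/w(\emptyset)\le n^{-s/4}$ for all such $S$, with probability tending to one. There are at most $(eL^{D_0})^s$ sets of size $s$, so these ratios sum to $O(n^{-D})$ for every $D$.

Choose $s_*=o(\sqrt n/L)$ with $s_*\gg\max(p\lambda L,n^{1/4})$. Then $\mathcal G=\mathcal E\cap\{|S|\le s_*\}$ has negligible complement.

On $\mathcal G$, the likelihood equation and Condition 3(b) give $\|(F\hat v-\xi)_m\|\le C\rho_m\|\hat v\|$. Therefore, with deterministic $o(\cdot)$ bounds,
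$$\|\hat v\|^2=o(\sqrt nL),\qquad\|a\|\le CL,\qquad\|(Ru-z)_S\|=o(L).\tag{7}$$
For $T\subseteq S$ we have $\Lambda_{S\setminus T}\ge\ell(\hat v-u_T)$. Expanding about $\hat v$ gives, on $\mathcal G$,
$$\Lambda_S-\Lambda_{S\setminus T}\le\{\tfrac12+o(1)\}u_T^\top Ru_T.\tag{8}$$

**Functions of the scores.** Let $Z\sim N(0,1)$ and define
$$\omega(x)=\frac{\lambda e^{x^2/2}}{1+\lambda e^{x^2/2}},\qquad\psi(x)=x\omega(x),\qquad\Omega=\sum_j\omega(z_j),\qquad\nu=EZ^2\omega(Z).$$
The normal density times $\omega$ equals $\lambda(2\pi)^{-1/2}\{1+e^{(x^2-L^2)/2}\}^{-1}$. The last factor differs from $1\{|x|\le L\}$ by at most $e^{-L||x|-L|/2}$. Hence
$$E\omega(Z)\asymp\lambda L,\qquad\nu/\sqrt n=\tau_n+O(L/n).\tag{9}$$

**Lemma 3.** *We have $E\Omega\le Cp\lambda L$. For each fixed $r\ge2$, $\|\Omega\|_{L^r}\le n^{1/2+o(1)}$. For $\zeta$ as in Lemma 2, uniformly over deterministic $b$ with $\|b\|_\infty\le1$,*
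$$\Big\|\sum_j(b_j+\zeta_j)\psi(z_j)-\nu\sum_j{\rm Cov}(\zeta_j,z_j)\Big\|_{L^r}\le n^{1/4+o(1)}.$$

*Proof.* The function $\omega$ has total variation at most 2. The first claim follows from (9) and the Berry–Esseen theorem.

Let $X=\sum_j\phi_j(z_j,\zeta_j)$, where $\phi_j(x,x')$ is either $\omega(x)$ or $(b_j+x')\psi(x)$. Since $\omega'=x\omega(1-\omega)$, the derivatives of $\phi_j$ up to order three are bounded by $C(1+|x|+|x'|)^5\omega(x)$.

Fix a small $\delta>0$. Outside an event of probability $O(n^{-D})$ for every $D$, all coordinates of the normalized sums and of the individual vectors $\Psi(y_i),g(y_i)$ are at most $n^\delta$ in modulus. The same holds for the Gaussian replacements used below. By Hölder's inequality, the exceptional event contributes $O(n^{-D})$ to each moment. Outside it, $|(\log\omega)'(x)|\le|x|$ shows that removing all or part of one summand changes $\omega$ by a factor of at most 2.

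Let $X^{(i)}$ be $X$ with the $i$th summands of $z$ and $\zeta$ removed, and expand $X-X^{(i)}$ to first order. The coefficients of the linear term are independent of $y_i$. The directional moment bounds on $\Psi$ and $g$, together with $\omega^2\le\omega$, bound its $L^r$ norm by $n^{-1/2+o(1)}(1+\|\Omega\|_{L^r})^{1/2}$. The remainder has norm at most $n^{-1+o(1)}(1+\|\Omega\|_{L^r})$.

The $i$th Doob martingale difference of $X$ has norm at most $2\|X-X^{(i)}\|_{L^r}$. Burkholder's inequality gives
$$\|X-EX\|_{L^r}\le n^{o(1)}\big(1+\|\Omega\|_{L^r}^{1/2}+n^{-1/2}\|\Omega\|_{L^r}\big).\tag{10}$$
Take $X=\Omega$ and use $\Omega\le p\le n$ on the right to obtain the second claim. Substituting that claim into (10) bounds the fluctuation of the other choice of $X$ by $n^{1/4+o(1)}$.

For its mean, replace the summands of $(z_j,\zeta_j)$ one at a time by centered normal vectors with the same covariance. Each replacement changes $E\phi_j$ by at most $n^{-3/2+o(1)}E\omega(W)+O(n^{-D})$. Here $W$ is the first coordinate of the sum of the other $n-1$ terms. The Berry–Esseen theorem gives $E\omega(W)\le C\lambda L$, so the total change is at most $n^{-1+o(1)}$. For the normal pair, $E\phi_j=\nu\,{\rm Cov}(\zeta_j,z_j)$. Summing over $j$ completes the proof. ∎

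### A.2 Proof of Lemma 1

(a) We use the original coordinates. If $m\in\mathcal U$, then $\|\hat\theta_m-\theta_0\|\ge c$. Apply Condition 4 to $m\cup A$ and use $l_n(\hat\theta_A)\ge l_n(\theta_0)$ to obtain
$$\hat w_{{\rm BIC},m}\le\lambda^{|m|-|A|}\exp(-c\sqrt n\|\hat\theta_m-\theta_0\|).$$
The required sum is thus at most $\lambda^{-|A|}(1+\lambda)^qe^{-c'\sqrt n}$, and $q\lambda=o(\sqrt n)$. For AIC, replace $\lambda$ by $e^{-1}$.

(b) The first statement follows from (a), (6) and the bound for larger sets following (6).

For the second, define $\omega_*$ like $\omega$, with $\lambda_*=n^{-1/8}$ in place of $\lambda$. The computation of (9) and the Berry–Esseen theorem give $E\sum_j\omega_*(z_j)\ge cp\lambda_*L$. The argument for (10) bounds the standard deviation of this sum by $n^{o(1)}\sqrt p$, which is of smaller order when $p\lambda L\to\infty$. By the two-sided form of (5), with probability tending to one,
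$$\frac1{w(\emptyset)}\ge\frac12\sum_j\lambda e^{z_j^2/2}\ge\frac\lambda{2\lambda_*}\sum_j\omega_*(z_j)\ge cp\lambda L\to\infty.\qquad∎$$

### A.3 Proof of Lemma 2

**Step 1: isolated sets.** Call a nonempty $T\subseteq S$ *$\eta$-isolated* if $\|(Ru_{S\setminus T})_T\|\le\eta L\sqrt{|T|}$, where $0<\eta\le1$ is fixed. Suppose this holds on $\mathcal G$, and let $t=|T|$.

By (7), $\|R_{TT}u_T-z_T\|\le2\eta L\sqrt t$ for large $n$. Since $\|z_T\|\le CL\sqrt t$, (8) gives $\Lambda_S-\Lambda_{S\setminus T}\le Q_T+C\eta tL^2$. That is,
$$w(S)\le w(S\setminus T)\,(\lambda n^{C\eta})^te^{Q_T}.$$
Sum over the sets $S$ in which $T$ is isolated, and apply (3). For each $\delta>0$ we obtain an $\eta>0$ such that, for large $n$ and all nonempty $T$,
$$\mathbb P(\mathcal G,\ T\subseteq S\text{ is }\eta\text{-isolated})\le(\lambda n^\delta)^{|T|}.\tag{11}$$

**Step 2: inclusion probabilities.** Fix $\delta\in(0,1/16)$ and the corresponding $\eta$. Put $\alpha=\lambda n^{2\delta}$ and $k=\lceil n^{3\delta}\rceil$. We prove that, for large $n$,
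$$\mathbb P(\mathcal G,\ T\subseteq S)\le n^k\alpha^{|T|}\ \text{ for all }T,\qquad\text{and}\qquad\|u\|_\infty\prec1.\tag{12}$$

Work on $\mathcal G$ and define $M(T)=k+|T|+\|u_T\|^2/L^2$. Starting from a nonempty $T_0\subseteq S$, we enlarge the current set $T\subseteq S$ until
$$\|(Ru_{S\setminus T})_T\|\le\eta_1L\sqrt{M(T)}.\tag{13}$$
Under (13), (7) gives $\|u_T\|^2/L^2\le C|T|+C\eta_1^2M(T)$. For small $\eta_1$ it follows that $M(T)\le C_1(k+|T|)$, with $C_1$ independent of $\eta_1$. Fix such an $\eta_1$ with $\eta_1\sqrt{2C_1}\le\eta$. A terminal set of size at least $k$ is then $\eta$-isolated. In the rest of this step, constants may depend on $\eta_1$.

For each $T$ fix a $1/2$-net of the unit sphere of $\mathbb R^T$ with at most $5^{|T|}$ points. If (13) fails, there is a net point $x$ for which $v=Rx$ satisfies
$$v^\top u_{S\setminus T}\ge\tfrac12\eta_1L\sqrt{M(T)},\qquad\|v\|\le C.$$
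Order $A^c\setminus T$ by decreasing $|v_j|$, breaking ties by index, and let $I_i$ consist of the first $i$ indices. Let $i_*\ge0$ be the largest $i$ with $|S\cap I_i|\ge\alpha i$. We add $V=S\cap I_{i_*}$ to $T$.

By maximality, $|S\cap(I_i\setminus I_{i_*})|<\alpha(i-i_*)$ for every $i>i_*$. Summation by parts gives
$$\sum_{j\in S\setminus(T\cup V)}v_j^2\le\alpha\|v\|^2 .$$
By (7), these indices contribute at most $C\sqrt\alpha\|u\|\le Cn^\delta\sqrt L=o(\sqrt k)$ to $v^\top u_{S\setminus T}$. Hence $\|u_V\|\ge cL\sqrt{M(T)}$. In particular $V\ne\emptyset$ and $M(T\cup V)\ge(1+c)M(T)$. The procedure terminates, since (13) holds for $T=S$.

We now count the terminal sets of size $t\ge k$ that can arise from $T_0$, over all outcomes in $\mathcal G$.

- There are at most $2^t$ possible sequences of sizes.
- Since $M$ grows geometrically and ends at no more than $2C_1t$, the successive sets have total size at most $Ct$. The net points can therefore be chosen in at most $5^{Ct}$ ways.
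- Given $T$, $x$ and $|V|$, the set $V$ lies among the first $|V|/\alpha$ indices of a known ordering. It can be chosen in at most $(e/\alpha)^{|V|}$ ways.

There are thus at most $C^t\alpha^{|T_0|-t}$ such terminal sets, and they form a deterministic family. By (11),
$$\mathbb P(\mathcal G,\ T_0\subseteq S,\ \text{terminal size}\ge k)\le\alpha^{|T_0|}\sum_{t\ge k}(Cn^{-\delta})^t\le\alpha^{|T_0|}e^{-k}.\tag{14}$$

This proves the first part of (12) for $|T|\ge k$. For $|T|<k$ its right side is at least one. Next apply (14) to all singletons. Outside a negligible event, every $j\in S$ lies in a terminal set of size less than $k$, so $u_j^2\le2C_1kL^2$. Since $\delta$ is arbitrary, $\|u\|_\infty\prec1$.

**Step 3: off-diagonal terms.** Let $x$ be a deterministic nonnegative vector. Expand the power below and use (12), noting that each successive index is either new or one of at most $r$ earlier ones:
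$$\mathbb E\Big[\Big(\sum_{j\in S}x_j\Big)^r1_{\mathcal G}\Big]\le n^k(\alpha\|x\|_1+r\|x\|_\infty)^r .$$
For $h\ge1$, take $r=\lceil h+n^{4\delta}\rceil$ in Markov's inequality. Simultaneously over any deterministic family of at most $e^h$ such vectors, we get
$$\sum_{j\in S}x_j\prec\lambda\|x\|_1+h\|x\|_\infty.\tag{15}$$

Let $U$ be deterministic and symmetric, with zero diagonal and $\|U\|\le C$. We show that
$$\|(Uu)_S\|_1\prec n^{3/8},\qquad\text{and hence}\qquad u^\top Uu\prec n^{3/8}.\tag{16}$$
Write $U=U'+U''$, where $U'$ keeps the entries exceeding $n^{-3/8}$ in modulus. The rows of $U$ have bounded Euclidean norm, so the absolute row sums of $U'$ are at most $Cn^{3/8}$.

Expand as before, distinguishing pairs with two, one or no new indices:
$$\mathbb E\Big[\Big(\sum_{j,l\in S}|U'_{jl}|\Big)^r1_{\mathcal G}\Big]\le n^k\{C(\alpha^2pn^{3/8}+r\alpha n^{3/8}+r^2)\}^r .$$
Taking $r=\lceil n^{4\delta}\rceil$ and using $\|u\|_\infty\prec1$ gives $\|(U'u)_S\|_1\prec n^{3/8}$.

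For $U''$, consider the vectors $x\in\{0,\pm1\}^p$ with at most $\lceil n^{1/4}\rceil$ nonzero entries. There are at most $\exp(Cn^{1/4}L^2)$ of them, and each satisfies
$$\|U''x\|_\infty\le Cn^{-1/8},\qquad\|U''x\|_1\le\sqrt p\,\|Ux\|+\|U'x\|_1\le Cn^{5/8}.$$
By (15), $\max_x\|(U''x)_S\|_1\prec n^{1/8}$. On $\mathcal G$, split $S$ into at most $Cn^{1/4}$ blocks of size at most $\lceil n^{1/4}\rceil$. The restriction of $u$ to a block is $\|u\|_\infty$ times a convex combination of these vectors $x$. Summing over the blocks proves (16).

Apply (16) to $R-I$ and use (7). This gives
$$\|(u-z)_S\|_1\prec n^{3/8}.\tag{17}$$

**Step 4: comparison with independent inclusion.** Let $w^0(S)\propto\lambda^{|S|}e^{\|z_S\|^2/2}$. Given the data, $w^0$ includes the indices independently, with probabilities $\omega(z_j)$. Put
$$\gamma=\min\{1/8,\ (2-c_0)^{-1}-1/2\}>0 .$$
We claim that for each $\delta>0$, outside a negligible event,
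$$w(S)\le\exp(n^{1/2-\gamma+\delta})\,w^0(S).\tag{18}$$

Let $U=R-I=U'+U''$, split as in Step 3. By (4), (16) and $z^\top u-\|u\|^2/2\le\|z_S\|^2/2$, we have
$$(\Lambda_S-\|z_S\|^2/2)_+\prec n^{3/8}.\tag{19}$$

It remains to bound the normalizing constant of $w$ from below. On $\mathcal E$, for $|S|\le s_*$, the two-sided form of (4) gives
$$\Lambda_S\ge\ell(0,z_S)\ge\tfrac12\|z_S\|^2-\tfrac12z_S^\top Uz_S-n^{1/4+o(1)}.\tag{20}$$
Since $E\Omega=o(s_*)$, we have $w^0(|S|\le s_*)\to_p1$.

Write $\psi$ also for the vector $(\psi(z_j))_j$. Under $w^0$, the variable $z_S^\top Uz_S$ has mean $\psi^\top U\psi$. On $\mathcal E$ its variance is at most
$$CL^2\|U\psi\|^2+CL^4\sum_{j,l}U_{jl}^2\omega(z_j)\le CL^4\Omega\prec n^{1/2}.$$
Lemma 3, applied with $\zeta=0$ to the rows of $n^{3/8}U''$, gives $\|U''\psi\|_\infty\prec n^{-1/8}$. Also $\|\psi\|_1\le CL\Omega$ on $\mathcal E$. Hence $\psi^\top U''\psi\prec n^{3/8}$.

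For $U'$, take $j\ne l$ and let $r=|R_{jl}|\le1-c_0$. Since $z_j^2+z_l^2\le2(1+r)Q_{\{j,l\}}$,
$$\omega(z_j)\omega(z_l)\le\min\{1,n^{-1}e^{(1+r)Q_{\{j,l\}}}\}\le n^{-1/(1+r)}e^{Q_{\{j,l\}}}.$$
By (3), $E[|\psi(z_j)\psi(z_l)|1_{\mathcal E}]\le CL^4n^{-1/(1+r)}$. This is at most $CL^4/n$ when $r\le L^{-2}$, and at most $CpL^4$ pairs have $r>L^{-2}$. Therefore
$$E[|\psi^\top U'\psi|1_{\mathcal E}]\le CL^4n^{3/8}+CL^8n^{1-1/(2-c_0)}\le n^{1/2-\gamma+o(1)}.$$

Combine these bounds with (20) and Chebyshev's inequality. With probability tending to one, $\Lambda_S\ge\|z_S\|^2/2-n^{1/2-\gamma+\delta/2}$ on a collection of sets of $w^0$-mass at least $1/2$. Consequently
$$\sum_S\lambda^{|S|}e^{\Lambda_S}\ge\tfrac12\exp(-n^{1/2-\gamma+\delta/2})\sum_S\lambda^{|S|}e^{\|z_S\|^2/2}.$$
Together with (19), this proves (18).

**Step 5: proof of (b) and (c).** Take a deterministic family of at most $n$ vectors $b$ with $\|b\|_\infty\le1$, and a small $\delta>0$. With probability tending to one, all the numbers $|(b_j+\zeta_j)z_j|$ are at most $n^{\delta/8}$, and $\Omega\le n^{1/2+\delta/4}$. Bernstein's inequality then gives
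$$w^0\Big\{\Big|\sum_j(b_j+\zeta_j)z_j\big(1_{j\in S}-\omega(z_j)\big)\Big|>n^{1/2-\gamma/2+\delta}\Big\}\le2\exp(-cn^{1/2-\gamma+3\delta/2}).$$
By (18), the union of these events over the family is negligible. Lemma 3 and (17) now show that, simultaneously over the family,
$$(b+\zeta)^\top u-\nu\sum_j{\rm Cov}(\zeta_j,z_j)\prec n^{1/2-\gamma/2}.\tag{21}$$

With probability tending to one, the quantities averaged in Lemma 2 are bounded by a fixed power of $n$, uniformly in $S$. Negligible events therefore contribute $o_p(1)$ to their averages. Part (b) follows from (21) with $b=0$, from (9), and from $pL/n\to0$.

For (c), let $U$ be the matrix in the lemma. By (12), (16) and (17),
$$u^\top Uu-\sum_jU_{jj}z_ju_j\prec n^{3/8}.$$
Now apply (b) with $\zeta_j=U_{jj}z_j$.

**Step 6: proof of (a).** First suppose that $\|b\|\le C$ and $\|b\|_\infty\le n^{-1/8}$. For the entries of modulus at most $n^{-1/2+\gamma/4}$, rescale and apply (21) with $\zeta=0$. The other entries have $\ell_1$ norm at most $Cn^{1/2-\gamma/4}$, and we apply (15) and $\|u\|_\infty\prec1$ to them. Simultaneously over any $n$ such deterministic vectors,
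$$b^\top u\prec n^{-\gamma/4}.\tag{22}$$

Join distinct $j,l\in A^c$ by an edge when $|R_{jl}|>n^{-1/8}$. This graph has degree at most $Cn^{1/4}$. There are at most $4^{t-1}$ rooted plane trees on $t$ vertices, so at most $(Cn^{1/4})^{t-1}$ connected sets of size $t$ contain a given vertex.

By (12), the probability that $\mathcal G$ holds and $S$ contains a connected set of size $t=\lceil n^{4\delta}\rceil$ is at most $pn^k(Cn^{1/4}\alpha)^t$. This is $O(n^{-D})$ for every $D$. Thus the largest connected component of $S$ has size $\prec1$.

Let $R^\circ$ keep the entries of $R$ of modulus at most $n^{-1/8}$. If $T$ is a component of $S$ and $j\in T$, then
$$(Ru_{S\setminus T})_j=(R^\circ u)_j-(R^\circ u_T)_j .$$
The first term is $\prec n^{-\gamma/4}$ uniformly in $j$, by (22). The second is at most $n^{-1/8}|T|\|u\|_\infty\prec n^{-1/8}$ in modulus.

Take the $\eta$ that corresponds to $\delta=1/16$ in (11). Let $\mathcal G'$ be the part of $\mathcal G$ on which every component is $\eta$-isolated and $\|u\|_\infty\le n^{1/16}$. We have shown that its complement is negligible. Summing (11) over the possible components of $j$ gives
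$$\mathbb P(\mathcal G',\ j\in S)\le\sum_{t\ge1}(Cn^{1/4})^{t-1}n^{-7t/16}\le2n^{-7/16}.$$

Finally, take any deterministic $b$ with $\|b\|\le C$, and let $I=\{j:|b_j|>n^{-1/8}\}$. Since $\|b_I\|_1\le Cn^{1/8}$,
$$\mathbb E\Big[1_{\mathcal G'}\sum_{j\in S\cap I}|b_j|(1+|u_j|)\Big]\le Cn^{-1/4}.$$
For the remaining entries, (22) controls the linear form, and (15) gives $\sum_{j\in S\setminus I}b_j^2\prec n^{-1/4}$. This proves (a). ∎

### A.4 Proof of Theorem 1

Underfitted models contribute $o_p(1)$ to (1), by Lemma 1(a) and Condition 5. So does the negligible event $\mathcal G^c$. We work on $\mathcal G$, in the coordinates of A.1.

Put $J=\sum_{a\in A}d_aJ_a$ and $\bar\zeta=\sqrt n\{H_n(\theta_0)+F\}d$. Expanding $d^\top\nabla\ell(\hat v)=0$ and using Condition 3(b) gives
$$0=d^\top\xi-d^\top F\hat v+n^{-1/2}\big(\bar\zeta^\top\hat v+\tfrac12\hat v^\top J\hat v\big)+O(\rho_m\|\hat v\|^2/\sqrt n).$$
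Let $b=\dot\mu_{A^c}$. Since $\dot\mu^\top\hat v=d^\top F\hat v+b^\top u$, Condition 5 gives
$$\sqrt n(\hat\mu_m-\mu_0)=d^\top F\hat v+b^\top u+\tfrac12n^{-1/2}\hat v^\top\ddot\mu\hat v+O(\|\hat v\|^3/n).$$
By (7), both remainders are at most $n^{-1/4+o(1)}$.

Add the two equations. The terms with factor $n^{-1/2}$ that involve the block $a$ are uniformly $o_p(1)$, by (7) and $\bar\zeta_A=O_p(1)$. Thus, uniformly on $\mathcal G$,
$$\sqrt n(\hat\mu_m-\mu_0)=d^\top\xi+b^\top u+n^{-1/2}(\zeta^\top u+u^\top Uu)+o_p(1),$$
where $\zeta=\bar\zeta_{A^c}$ and $U=\tfrac12(\ddot\mu+J)_{A^cA^c}$.

Conditions 1, 2 and 5 show that Lemma 2 applies to $b,\zeta,U$. Moreover ${\rm Cov}(\zeta_j,z_j)+U_{jj}=\kappa_j$. This proves (1).

If $\sigma_n\ge c$, Lyapunov's theorem gives $d^\top\xi/\sigma_n\to_dN(0,1)$. The remaining statements follow, since $\sigma_n\le C$ and $|B_n|\le CpL^3/n$. ∎

### A.5 Proof of Theorem 2

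Lemma 1(a) and Condition 5 remove the underfitted models. Condition 3(b) now applies to every $m\in\mathcal O$, and $\|\xi\|=O_p(\sqrt q)$. The likelihood equation gives $\|\hat v\|\le C\|\xi\|$ on $\mathcal E$. Together with (4) and Condition 5, it yields, uniformly in $m$,
$$\sqrt n(\hat\mu_m-\mu_0)=\dot\mu_m^\top F_{mm}^{-1}\xi_m+O_p(Lq/\sqrt n),$$
$$\ell(\hat v)=\tfrac12\xi_m^\top F_{mm}^{-1}\xi_m+O_p(Lq^{3/2}/\sqrt n).$$
The leading terms in the first line are uniformly $O_p(\sqrt q)$. Hence
$$\sqrt n(\hat\mu_{\rm AIC}-\mu_0)=\Gamma_n(\xi)+O_p(Lq^2/\sqrt n).$$

Theorem 1 of Bonis (2020) states the following. If $X_i$ are i.i.d. centered vectors in $\mathbb R^q$ with identity covariance and finite fourth moment, then the quadratic Wasserstein distance between the law of $n^{-1/2}\sum_iX_i$ and $N(0,I)$ is at most
$$14\,q^{1/4}\,\big\|E[X_1X_1^\top\|X_1\|^2]\big\|_{\rm HS}^{1/2}\big/\sqrt n .$$
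For $X_1=F^{-1/2}\Psi$, Condition 2 and the Cauchy–Schwarz inequality bound the operator norm of this matrix by $Cq$. Its Hilbert–Schmidt norm is then at most $Cq^{3/2}$. We can therefore couple $\xi$ and $\xi^*$ so that $\|\xi-\xi^*\|=O_p(q/\sqrt n)$.

Differentiation gives $\|\nabla\Gamma_n(x)\|\le C(1+\|x\|^2)$. Thus $\Gamma_n(\xi)-\Gamma_n(\xi^*)=O_p(q^2/\sqrt n)=o_p(1)$. ∎

### A.6 Proof of Theorem 3

By (1), $\sum_m\hat w_{{\rm BIC},m}\sqrt n|\hat\mu_m-\hat\mu_{\rm BIC}|\to_p0$. Since $\hat s_m^2\le n$, the underfitted models and $\mathcal G^c$ contribute $o_p(1)$ to $\sum_m\hat w_{{\rm BIC},m}\sqrt n\,\hat s_m$.

On $\mathcal G$, with $b$ as in A.4, Conditions 3(b) and 5 give
$$n\hat s_m^2=\sigma_n^2+b_S^\top R_{SS}^{-1}b_S+o(1).$$
Hence $|\sqrt n\,\hat s_m-\sigma_n|\le C\|b_S\|+o(1)$, and Lemma 2(a) yields $\sqrt n\,\widehat{\rm se}-\sigma_n\to_p0$. The coverage formula follows from Theorem 1. ∎

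### A.7 Proof of Proposition 1

**Condition 4 under concavity.** Suppose that Conditions 1(a), 1(c), 2 and 3(a) hold, so that $\|\xi\|_\infty\le CL$ with probability tending to one. Take $v$ supported on $m\in\mathcal O$ with $\|v\|=KL\sqrt{|m|}$. For a large fixed $K$ and all large $n$,
$$\ell(v)\le CL\sqrt{|m|}\,\|v\|-c\|v\|^2\le-\|v\|.$$
Concavity and $\ell(0)=0$ extend the bound $\ell(v)\le-\|v\|$ outward along each ray. This is Condition 4.

All three log-likelihoods are concave. In (ii), this bound for the full model also gives existence of every maximizer. In (i) the maximizers are given by least squares. It remains to check Conditions 1(c), 2 and 3.

**A concentration bound.** Let $(X_i,\chi_i)$ be i.i.d., with $X_i\in\mathbb R^q$ uniformly sub-Gaussian and $\chi_i$ bounded. Apply Bernstein's inequality on a $1/4$-net of size $9^{|m|}$, and take a union bound over the at most $n^{|m|}$ sets of each size. Since $qL^2=o(n)$, with probability tending to one,
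$$\Big\|\Big(n^{-1}\sum_i\chi_iX_iX_i^\top-E\chi_1X_1X_1^\top\Big)_{mm}\Big\|\le C\rho_m\quad\text{for all }m.\tag{23}$$

**(i)** The vector $X$ of Section 5.1 is the image of $(\varepsilon,x)$ under a linear map with bounded norm and bounded inverse. It is therefore sub-Gaussian with a well-conditioned second moment matrix. This gives Conditions 1(c) and 2, with $E_n$ the whole space. Since $H_n(\theta)=-n^{-1}\sum_iX_iX_i^\top-\theta_1^{-2}e_1e_1^\top$, Condition 3 follows from (23).

**(ii)** Let $\varphi$ be the cumulant function. In both models $|\varphi'''|\le\varphi''$ and $|\varphi''''|\le\varphi''$. The linear predictor $x^\top\theta_0$ is bounded, and $\Psi=\{Y-\varphi'(x^\top\theta_0)\}x$. Conditions 1(c) and 2 follow with $E_n=\{Y\le C\log n\}$. Condition 3 at $\theta=\theta_0$ follows from (23).

For $\theta\in\mathcal B_m(K)$ put $t_i=x_i^\top(\theta-\theta_0)$. Then
$$\varphi''(x_i^\top\theta)\ge\varphi''(x_i^\top\theta_0)e^{-|t_i|}\ge\varphi''(x_i^\top\theta_0)-C\min(1,|t_i|).$$
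If $|m|\le\sqrt n/L$, then $|t_i|\le C\sqrt{|m|}K\rho_m\le CK$. In that case both $\varphi''$ and $\varphi'''$ change by at most $C_K\min(1,|t_i|)$. It therefore suffices to prove, uniformly over $m$, $\theta$ and unit $v$ supported on $m$, that
$$n^{-1}\sum_i\min(1,|t_i|)(x_i^\top v)^2\le C_K\rho_m.\tag{24}$$

For a fixed unit $v$ and a set $I$ of observations, sub-Gaussianity gives $P\{\sum_{i\in I}(x_i^\top v)^2>C(|I|+t)\}\le e^{-t}$. Take a union bound over nets, over $m$ and over nonempty $I$. With probability tending to one, for all $m$, $I$ and unit $v$ supported on $m$,
$$\sum_{i\in I}(x_i^\top v)^2\le C\{|m|L^2+|I|\log(en/|I|)\}.$$
Put $k=\lceil|m|L^2\rceil=o(n)$. For $i\ge k$, it follows that the $i$th largest of the numbers $(x_l^\top v)^2$ is at most $C\log(en/i)$.

Let $I$ contain the indices of the $k$ largest $|x_i^\top v|$ and of the $k$ largest $|t_i|$. Their contribution to (24) is at most $C(k/n)\log(en/k)\le C\rho_m$. By Hölder's inequality, the other indices contribute at most
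$$C\|\theta-\theta_0\|\,n^{-1}\sum_{i=1}^n\{\log(en/i)\}^{3/2}\le CK\rho_m .$$
This proves (24) and the proposition. ∎
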